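# The Exact Order of the Fair GLASSO Error: A Threshold in the Fairness Weight and a Slow Rate Beyond It

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the error of *Fair GLASSO*, the graphical lasso with a demographic parity penalty, depends on the weight of that penalty. The existing guarantee is an upper bound for weights tending to zero. We prove a polynomially smaller bound on its bias term, valid for every weight. For a fixed number of groups, we then give *matching upper and lower bounds for each individual precision matrix and every weight*, up to the usual graphical lasso rate. These apply whenever the error is bounded, and under further conditions on the variances and the bias when the dimension far exceeds the sample size. The bounds reveal a critical weight. Below it, the penalty does not affect the rate. Above it, the error acquires a term in which the fourth root of the bias multiplies $n^{-1/4}$, with an explicit logarithmic factor. Every weight that halves the bias incurs this term, so Fair GLASSO can diverge on models that admit a consistent and exactly fair estimator.

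## 1 Introduction

A Gaussian graphical model (GGM) records the conditional dependencies among $p$ variables in a sparse precision matrix $\Theta_0$. When the variables belong to $g$ sensitive groups, we may want an estimate whose edges favor no pair of groups. Navarro, Rey, Buciulea, Marques and Segarra [1] introduced Fair GLASSO for this purpose. It adds a bias metric $H$, with weight $\mu_2$, to the graphical lasso [2].

Suppose that we have $n$ samples and that $\Theta_0$ has at most $s$ nonzero off-diagonal entries. Write $H_0=H(\Theta_0)$. Theorem 1 of [1] states that if $\mu_2=o(1)$, then with high probability the estimate $\Theta^*$ satisfies

$$
\|\Theta^*-\Theta_0\|_F\lesssim r_n+\sqrt{g/p}\;H_0^{1/4},\qquad r_n:=\sqrt{\frac{(p+s)\log p}{n}}. \tag{1}
$$

The second term can be dropped if, in addition,

$$
\mu_2^2\lesssim \frac{p^2\log p}{g^2n\sqrt{H_0}}. \tag{2}
$$

To our knowledge this is still the best guarantee for the estimator. It leaves two questions open. *How large must the weight be before the penalty has an effect?* And *how much accuracy is lost once it does?* Our contributions are the following.

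- **An upper bound for every weight (Theorem 1).** We multiply the bias term in (1) by a factor $O(\mu_2\sqrt g/p)$, widen the range (2) by a factor of order at least $p^{3/2}/g$, and remove the condition $\mu_2=o(1)$.
- **The exact order of the error (Theorem 2).** For fixed $g$, one scalar equation determines the error from above and below, up to constants and the term $r_n$. The result holds for each $\Theta_0$ and for all $\mu_2\ge0$ at once.
- **A threshold and an explicit tradeoff (Corollary 1).** The critical weight has order $p^2\sqrt{\log p/(nH_0)}$. Beyond it, the error can be polynomially larger than $r_n$ plus the distance from $\Theta_0$ to the fair matrices.

### 1.1 Notation

All $p\times p$ matrix variables are symmetric, and gradients are taken in the space of symmetric matrices with $\langle U,V\rangle=\operatorname{tr}(UV)$. For an index set $\mathcal C$, the matrix $U_{\mathcal C}$ agrees with $U$ on $\mathcal C$ and vanishes elsewhere. The diagonal and off-diagonal index sets are $\mathcal D$ and $\bar{\mathcal D}$. The norms $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ are entrywise, and $\|\cdot\|_2$ is the spectral or Euclidean norm. We write $x_+=\max\{x,0\}$, and $\xi$ denotes a standard normal variable.

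The symbols $c,C,\lesssim,\asymp$ involve positive constants that depend only on the parameters $\underline k,\bar k,\beta,\alpha,A$ introduced below. Where $g$ is declared fixed, they may also depend on $g$. They never depend on $n,p,s,\mu_2$ or $\Theta_0$. We assume that $p$ exceeds such a constant.

## 2 Fair Gaussian Graphical Models

The rows of $X\in\mathbb R^{n\times p}$ are independent draws from $\mathcal N(0,\Sigma_0)$, where $\Sigma_0=\Theta_0^{-1}$ has entries $\Sigma_{ij}$. Let $\hat\Sigma=X^\top X/n$. The nodes are partitioned into $g\ge2$ groups $V_a$, with sizes $p_a$ and indicator vectors $z_a$.

The *block* $\mathcal B_{ab}=\{(i,j)\in V_a\times V_b:i\ne j\}$ has $N_{ab}$ elements. Let $m_{ab}(U)$ be the average of $U$ over $\mathcal B_{ab}$. The group bias metric of [1] is

$$
H(U)=\frac1{g(g-1)}\sum_{a\ne b}\big(m_{aa}(U)-m_{ab}(U)\big)^2 .
$$

It is a positive semidefinite quadratic form, so $\sqrt H$ is a seminorm. We call $U$ *fair* if $H(U)=0$.

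## 3 Fair GLASSO

### 3.1 The Estimator

We study the estimator of [1, Theorem 1],

$$
\Theta^*=\operatorname*{argmin}_{\Theta\in\mathcal M}\ \operatorname{tr}(\hat\Sigma\Theta)-\log\det\Theta+\mu_1\|\Theta_{\bar{\mathcal D}}\|_1+\mu_2H(\Theta), \tag{3}
$$

where $\mathcal M=\{\Theta\succeq0:\|\Theta\|_2^2\le\alpha\}$. Its error is $\Delta=\Theta^*-\Theta_0$. Related work is discussed in Appendix A.

### 3.2 Theoretical Analysis

Let $\mathcal S$ be the off-diagonal support of $\Theta_0$. Our first three assumptions are those of [1]. The fourth relaxes its requirement of equal group sizes.

**AS1** (Sparsity). $|\mathcal S|\le s\le p^2$.

**AS2** (Lower spectral bound). $\lambda_{\min}(\Sigma_0)\ge\underline k>0$.

**AS3** (Upper spectral bound). $\lambda_{\max}(\Sigma_0)\le\bar k$.

**AS4** (Comparable groups). $2\le p_a\le\beta p_b$ for all $a,b$.

Throughout, $\alpha>\underline k^{-2}$ is fixed and $\mu_1=A\sqrt{(\log p)/n}$, where $A$ is a constant that is large enough in terms of $\bar k$. The analysis in [1] also takes both constants large. Define

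$$
G=\nabla H(\Theta_0),\qquad \mu_c=\frac{\mu_1}{\|G\|_{\max}},\qquad d=\sqrt g\,\min\{1,p\sqrt{H_0}\},
$$

with $\mu_c=\infty$ if $H_0=0$. We call $\mu_c$ the *critical weight*. Lemma 1 in Appendix B shows that

$$
H_0\lesssim \frac{g^2}{p^2},\qquad \frac{p^2\mu_1}{g^{3/2}\sqrt{H_0}}\lesssim\mu_c\lesssim\frac{p^2\mu_1}{\sqrt{H_0}} . \tag{4}
$$

Our first result allows any number of groups and is proved in Appendix B.

**Theorem 1.** *Assume AS1 to AS4 and $n\ge\log p$. With probability at least $1-1/p$, for all $\mu_2\ge0$,*

$$
\|\Delta\|_F\lesssim r_n+\min\Big\{\frac{\mu_2\sqrt{gH_0}}{p},\ d+\sqrt{\mu_1pd}\Big\},\qquad \mu_2H(\Theta^*)\lesssim r_n^2+d^2+\mu_1pd . \tag{5}
$$

*On the same event, every $\mu_2\le\mu_c/2$ gives*

$$
\|\Delta\|_F\lesssim r_n,\qquad\|\Delta_{\bar{\mathcal D}}\|_1\lesssim r_n^2/\mu_1. \tag{6}
$$

By (4), the first entry of the minimum is at most $C\mu_2\sqrt g/p$ times the bias term in (1). Also, $\mu_c$ exceeds the largest weight allowed by (2) by a factor of at least $cp^{3/2}/g$. Theorem 1 therefore strengthens both conclusions of [1, Theorem 1].

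We now turn to our main result. Put $\sigma=n^{-1/2}$ and $\sigma_{ij}=\sigma\sqrt{\Sigma_{ii}\Sigma_{jj}}$. Let $x_*$ solve

$$
x=\mathcal F(x):=\frac1{p^2}\sum_{i\ne j}\mathbb E\Big(\sigma_{ij}\xi+\mu_2|G_{ij}|-\mu_1-\frac{\mu_2x}{p^2}\Big)_+ . \tag{7}
$$

The solution exists, is unique and is positive, because $\mathcal F$ is positive, continuous and nonincreasing. Finally, set $\psi(0)=0$ and

$$
\psi(x)=x^2+\frac{\sigma x}{\sqrt{\log(e+\sigma/x)}},\qquad \rho(x)=r_n+p\sqrt{\psi(x)} .
$$

**Theorem 2.** *Assume AS1 to AS4, let $g$ be fixed, and let $n\ge C\log^3p$. With probability at least $1-2/p$, the following hold simultaneously for all $\mu_2\ge0$.*

*(a) Without further conditions,*

$$
\min\{1,\ \|\Theta^*-\Theta_0\|_F+r_n\}\asymp\min\{1,\ \rho(x_*)\}.
$$

*(b) If variables in the same group have the same variance and $p\sqrt{H_0}\le c$, then*

$$
\|\Theta^*-\Theta_0\|_F+r_n\asymp\rho(x_*).
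$$

The proof is in Appendix C. Part (a) settles consistency: if $p\to\infty$ and $r_n\to0$, then Fair GLASSO is consistent in Frobenius norm *if and only if* $\rho(x_*)\to0$. Part (b) covers errors of any size, including the case $p\gg n$. Its variance condition holds for every correlation matrix, and by (4) its bias condition admits the largest possible order of $H_0$.

Outside a window around $\mu_c$, the rate has a closed form, which we derive in Appendix D.

**Corollary 1.** *In the setting and on the event of Theorem 2:*

*(i) If $\mu_2\le\mu_c/2$, then $\rho(x_*)\asymp r_n$ and $|\sqrt{H(\Theta^*)}-\sqrt{H_0}|\lesssim(p+s)\mu_1/p^2$.*

*(ii) If $\mu_2\ge2\mu_c$, then with $h=\dfrac{\mu_2}{\mu_2+p^2}\sqrt{H_0}$,*

$$
\rho(x_*)\asymp\rho(h)\asymp r_n+ph+\frac{p\sqrt h}{\big(n\log(e+\sigma/h)\big)^{1/4}} . \tag{8}
$$

*(iii) For every $\mu_2$ such that $H(\Theta^*)\le H_0/2$, even one chosen from the data, both parts of Theorem 2 hold with $\sqrt{H_0}$ in place of $x_*$.*

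Below the threshold, the bounds on the error and on the change in bias are the same as for $\mu_2=0$. Halving the bias, on the other hand, costs $p\sqrt{H_0}+p(H_0/n)^{1/4}$, up to the logarithm in (8). All of our error bounds also hold for the model fit $\|\Theta^*\Sigma_0-I\|_F$ of [1, Corollary 1], which lies between $\underline k\|\Delta\|_F$ and $\bar k\|\Delta\|_F$.

The intuition for the last term in (8) is as follows. The bias penalty lowers the soft threshold on one side throughout a block. The first entries to cross the lowered threshold are those with the largest sampling noise. The correction is thus concentrated on spurious edges, although spreading it evenly would cost less.

### 3.3 Comparison with the Best Fair Estimate

Let $g$ be fixed. By Lemma 1(a), every matrix with bias at most $H_0/2$ is at distance at least $cp\sqrt{H_0}$ from $\Theta_0$. Conversely, solve (3) with $\mu_2=0$ and project the result, in Frobenius norm, onto the fair matrices in $\mathcal M$. Projection is nonexpansive, so (6) and Lemma 1(c) bound the error of this exactly fair estimate by $C(r_n+p\sqrt{H_0})$. The last term of (8) can therefore be avoided if a dense estimate is acceptable.

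The gap can be large. Take two equal groups and $\Theta_0=I+\theta M$, where $M$ is the adjacency matrix of a perfect matching whose edges stay within groups. Then $s=p$, all variances are equal, and $\sqrt{H_0}=\theta/(p/2-1)$. Theorem 2(b) and Corollary 1(iii) give the following errors.

| Regime | Fair GLASSO, any weight that halves the bias | Projected graphical lasso |
|---|---|---|
| $n=p$, $\theta$ a small constant | $\asymp(p/\log p)^{1/4}$ | $\lesssim\sqrt{\log p}$ |
| $n\asymp p^{5/4}$, $\theta=p^{-1/4}$ | $\asymp p^{1/16}/(\log p)^{1/4}$ | $\lesssim p^{-1/8}\sqrt{\log p}$ |

Such weights exist by (5). In the second row Fair GLASSO diverges, while the projected estimate is consistent.

## 4 Conclusion

For a fixed number of groups, equation (7) describes the accuracy of Fair GLASSO along its whole fairness path. The penalty leaves the rate unchanged until its gradient becomes comparable to the sparsity weight. After that, the two penalties interact with the sampling noise and produce a slow term that no choice of the fairness weight avoids while halving the bias. Appendix E lists the cases that remain open.

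## A Related Work

### A.1 Penalized Estimation

The rate $r_n$ is due to Rothman et al. [3]. Our proof of Theorem 1, like the proof in [1], follows their comparison of objective values. Replacing the loss by a quadratic while keeping the penalty is the idea behind the expansions of Bellec and Kuchibhotla [6]. We use an isotropic quadratic, which loses constants but can be solved entry by entry.

Scalar characterizations of the error are known for constrained least squares [7, 8]. Errors of order $n^{-1/4}$ are also known to arise for the lasso when its $\ell_1$ radius is too large [7, 9]. The slow term in (8) is related to that effect, but here it is caused by a second penalty while the sparsity weight has its standard value.

### A.2 Fair Graph Estimation

The closest work is [1], which proves no lower bound. Its authors later obtained upper and lower error bounds for a different estimator, designed for stationary graph signals [4]. Zhou et al. [5] assign samples, rather than nodes, to groups. Those results concern estimators other than (3).

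## B Proof of Theorem 1

We begin with the geometry of the bias metric. By AS4, $N_{ab}\asymp p^2/g^2$. Put

$$
\eta=\min\{\sqrt\alpha-1/\underline k,\ 1/(2\bar k)\}.
$$

Call $U$ *admissible* if $\Theta_0+U\in\mathcal M$ and $\Theta_0+U\succeq I/(2\bar k)$. Every $U$ with $\|U\|_2\le\eta$ is admissible.

**Lemma 1.** *Let $U$ be symmetric, and write $m_{ab}=m_{ab}(U)$ and $\bar m=g^{-1}\sum_am_{aa}$.*

*(a) $\sum_{a,b}(m_{ab}-\bar m)^2\le6g^2H(U)$ and $H(U)\lesssim g\|U\|_F^2/p^2$.*

*(b) The matrix $\nabla H(U)$ has zero diagonal, is constant on each block, and has entries summing to zero. Moreover,*

$$
\|\nabla H(U)\|_F\lesssim\frac{\sqrt{gH(U)}}p,\qquad \frac{\sqrt{H(U)}}{p^2}\lesssim\|\nabla H(U)\|_{\max}\lesssim\frac{g^{3/2}\sqrt{H(U)}}{p^2}.
$$

*(c) There is an admissible $U_0$ with $H(\Theta_0+U_0)=0$ and $\|U_0\|_F\lesssim d$. In particular, $H_0\lesssim g^2/p^2$.*

*Proof.* (a) Since $m_{ab}=m_{ba}$, we have $(m_{aa}-m_{bb})^2\le2(m_{aa}-m_{ab})^2+2(m_{bb}-m_{ba})^2$. Hence

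$$
\sum_a(m_{aa}-\bar m)^2=\frac1{2g}\sum_{a\ne b}(m_{aa}-m_{bb})^2\le2gH(U).
$$

Summing $(m_{ab}-\bar m)^2\le2(m_{ab}-m_{aa})^2+2(m_{aa}-\bar m)^2$ gives the first claim. The second follows from $H(U)\le\frac2g\sum_{a,b}m_{ab}^2$ and $\sum_{a,b}N_{ab}m_{ab}^2\le\|U\|_F^2$.

(b) The function $H$ depends only on block averages and is unchanged when a constant is added to all entries. This gives the structural claims. The inequality $|\langle\nabla H(U),V\rangle|\le2\sqrt{H(U)H(V)}$ and part (a) give the Frobenius bound. Dividing it by $\min_{a,b}\sqrt{N_{ab}}$ gives the upper bound on the entries.

For the lower bound, let $U^\circ$ have zero diagonal and equal $m_{ab}-\bar m$ on $\mathcal B_{ab}$. Then $U-U^\circ$ is fair, and $\|U^\circ\|_F\lesssim p\sqrt{H(U)}$ by (a). Thus

$$
2H(U)=\langle\nabla H(U),U^\circ\rangle\le\|\nabla H(U)\|_{\max}\,p\|U^\circ\|_F\lesssim\|\nabla H(U)\|_{\max}\,p^2\sqrt{H(U)}.
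$$

(c) If $p\sqrt{H_0}$ is below a small constant, take $U_0=-\Theta_0^\circ$, whose norm is then at most $\eta$. Otherwise $d\asymp\sqrt g$. In this case put $v_a=z_a/\sqrt{p_a}$ and $P=\sum_av_av_a^\top$, and define

$$
\Theta'=(I-P)\Theta_0(I-P)+\sum_a\tau_av_av_a^\top,\qquad \tau_a=\frac{\langle\operatorname{diag}(z_a)-v_av_a^\top,\Theta_0\rangle}{p_a-1}.
$$

The matrix $\operatorname{diag}(z_a)-v_av_a^\top$ is a projector of rank $p_a-1$. So each $\tau_a$, and hence the whole spectrum of $\Theta'$, lies in $[1/\bar k,1/\underline k]$.

We have $z_a^\top\Theta'z_b=0$ for $a\ne b$. Also $z_a^\top\Theta'z_a=p_a\tau_a=\sum_{i\in V_a}\Theta'_{ii}$. All block averages of $\Theta'$ therefore vanish. The matrix $U_0=\Theta'-\Theta_0$ has rank at most $2g$ and spectral norm at most $1/\underline k$, so $\|U_0\|_F\lesssim\sqrt g$.

In both cases, $H_0=H(U_0)\lesssim gd^2/p^2\le g^2/p^2$. ∎

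**Sampling noise.** Let $W=\hat\Sigma-\Sigma_0$. Bernstein's inequality [10, Theorem 2.8.1] gives

$$
\mathbb P(|W_{ij}|>t)\le2\exp\big(-c_0n\min\{t^2/\bar k^2,\ t/\bar k\}\big)
$$

with $c_0$ absolute. For $n\ge\log p$ and $A$ large, the event $\mathcal E=\{\|W\|_{\max}\le\mu_1/4\}$ thus has probability at least $1-1/p$. We work on $\mathcal E$.

**Decomposition of the objective.** Up to a constant, the objective of (3) at $\Theta_0+U$ equals $B(U)+\Phi(U)+R(U)$, where

$$
\begin{aligned}
B(U)&=\langle\Sigma_0,U\rangle-\log\det(\Theta_0+U)+\log\det\Theta_0,\\
\Phi(U)&=\langle W_{\bar{\mathcal D}},U\rangle+\mu_1\|U_{\bar{\mathcal D}}\|_1+\mu_2H(\Theta_0+U),\\
R(U)&=\langle W_{\mathcal D},U\rangle+\mu_1\big(\|(\Theta_0+U)_{\mathcal S}\|_1-\|(\Theta_0)_{\mathcal S}\|_1-\|U_{\mathcal S}\|_1\big).
\end{aligned}
$$

The function $\Phi$ is convex. We have $R(0)=0$, and $R$ is Lipschitz in Frobenius norm with constant $\mu_1(\sqrt p/4+2\sqrt s)\le Cr_n$.

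Both $B$ and $\nabla B$ vanish at $0$. With $\Theta=\Theta_0+U$, the Hessian form of $B$ at $U$ is $V\mapsto\|\Theta^{-1/2}V\Theta^{-1/2}\|_F^2$. Setting $\kappa=4\bar k^2$ and integrating along segments, we obtain

$$
B(\Delta)\ge\frac{\|\Delta\|_F^2}{2\alpha},\qquad B(U)\le\frac\kappa2\|U\|_F^2,\qquad\|\nabla B(U)\|_F\le\kappa\|U\|_F \tag{9}
$$

for all admissible $U$.

**Comparison with the true matrix.** Compare the objective at $\Delta$ and at $0$, and use $H(\Theta^*)\ge H_0+\langle G,\Delta\rangle$. This gives

$$
\frac{\|\Delta\|_F^2}{2\alpha}+\frac34\mu_1\|\Delta_{\bar{\mathcal D}}\|_1\le Cr_n\|\Delta\|_F+\mu_2|\langle G,\Delta\rangle|.
$$

If $\mu_2\le\mu_c/2$, the last term is at most $\frac12\mu_1\|\Delta_{\bar{\mathcal D}}\|_1$, and (6) follows. For any $\mu_2$ we get $\|\Delta\|_F\lesssim r_n+\mu_2\|G\|_F$. Lemma 1(b) then gives the first entry of the minimum in (5).

**Comparison with a fair matrix.** We have $\Phi(\Delta)\ge\mu_2H(\Theta^*)$ and $\Phi(U_0)\le\frac54\mu_1p\|U_0\|_F$. Comparing the objective at $\Delta$ and at $U_0$ yields

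$$
\frac{\|\Delta\|_F^2}{2\alpha}+\mu_2H(\Theta^*)\lesssim r_n\|\Delta\|_F+r_nd+d^2+\mu_1pd .
$$

Young's inequality gives the rest of (5). ∎

## C Proof of Theorem 2

From now on $g$ is fixed. We compare $\Delta$ with the solution of a denoising problem, control the thresholded noise, and then solve that problem up to constants.

### C.1 Reduction to Denoising

Define

$$
\tilde\Delta=\operatorname*{argmin}_{U}\ \frac\kappa2\|U\|_F^2+\Phi(U),
$$

where the minimum is over all symmetric matrices.

**Lemma 2.** *On $\mathcal E$, for all $\mu_2\ge0$,*

$$
\min\{1,\|\Delta\|_F+r_n\}\asymp\min\{1,\|\tilde\Delta\|_F+r_n\}.
$$

*If $\|\tilde\Delta\|_2\le\eta$, then moreover*

$$
\|\Delta\|_F+r_n\asymp\|\tilde\Delta\|_F+r_n,\qquad(\mu_2+p^2)H(\Delta-\tilde\Delta)\lesssim\|\tilde\Delta\|_F^2+r_n^2. \tag{10}
$$

*Proof.* Since $-\kappa\tilde\Delta\in\partial\Phi(\tilde\Delta)$ and $H$ is quadratic,

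$$
\Phi(\Delta)\ge\Phi(\tilde\Delta)-\kappa\langle\tilde\Delta,\Delta-\tilde\Delta\rangle+\mu_2H(\Delta-\tilde\Delta). \tag{11}
$$

Suppose that $\|\tilde\Delta\|_2\le\eta$, so that $\tilde\Delta$ is admissible. Compare the objective at $\Delta$ and $\tilde\Delta$, and apply (9) and (11):

$$
\frac{\|\Delta\|_F^2}{2\alpha}+\frac\kappa2\|\tilde\Delta\|_F^2+\mu_2H(\Delta-\tilde\Delta)\le\kappa\|\Delta\|_F\|\tilde\Delta\|_F+Cr_n(\|\Delta\|_F+\|\tilde\Delta\|_F).
$$

Dividing by the larger of the two norms shows that it is at most a constant times the sum of $r_n$ and the smaller one. This is the first claim in (10). The second follows from the same display and Lemma 1(a).

Now suppose that $\|\tilde\Delta\|_2>\eta$. It remains to show that $\|\Delta\|_F+r_n\gtrsim1$, and we may assume $\|\Delta\|_2<\eta$. Then $V=\tilde\Delta-\Delta$ is a feasible direction at $\Delta$. Optimality of $\Delta$, convexity of $\Phi$, (9) and (11) give

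$$
\begin{aligned}
0&\le\langle\nabla B(\Delta),V\rangle+\Phi(\tilde\Delta)-\Phi(\Delta)+Cr_n\|V\|_F\\
&\le(2\kappa\|\Delta\|_F+Cr_n)\|V\|_F-\kappa\|V\|_F^2 .
\end{aligned}
$$

Hence $\eta<\|\tilde\Delta\|_F\lesssim\|\Delta\|_F+r_n$. ∎

### C.2 Thresholded Noise

The function $\psi$ is increasing and satisfies $K\psi(x)\le\psi(Kx)\le K^2\psi(x)$ for $K\ge1$. The upper bound uses $\log(e+y)\le K\log(e+y/K)$. In particular, $\psi(x+y)\asymp\psi(x)+\psi(y)$. Set

$$
x_0=\frac{\sigma\log^{3/2}p}{p},\qquad y_0=\frac{\sigma^2\log p}{p}.
$$

Then $\psi(x_0)\asymp y_0\le r_n^2/p^2$, so $\rho(x+x_0)\asymp\rho(x)$. Since $\underline k\sigma\le\sigma_{ij}\le\bar k\sigma$, taking $A$ large also ensures

$$
\mathbb E(\sigma_{ij}\xi-\mu_1/2)_+\le x_0,\qquad\mathbb E(\sigma_{ij}\xi-\mu_1/2)_+^2\le y_0. \tag{12}
$$

Define the decreasing function $\ell$ by $\ell(t)=\sigma^2/(\sigma+t)$ for $t\ge0$ and $\ell(t)=\sigma-t$ for $t\le0$.

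**Lemma 3.** *For $q=1,2$, let $f_q(t)=\sum_jw_j\mathbb E(\tau_j\xi-t)_+^q$ be a finite sum with $w_j\ge0$, $\sum_jw_j\asymp1$ and $\tau_j\asymp\sigma$. For all real $t$ and all $K\ge0$,*

$$
f_2(t)\asymp\ell(t)f_1(t)\asymp\psi(f_1(t)), \tag{13}
$$

$$
f_2(t-K\ell(t))\le e^{CK}f_2(t),\qquad f_2(t+K\ell(t))\le e^{-cK}f_2(t). \tag{14}
$$

*Proof.* Let $\phi$ be the standard normal density. For $u\ge0$,

$$
\mathbb E(\xi-u)_+^q=\phi(u)\int_0^\infty y^qe^{-uy-y^2/2}\,dy\asymp\frac{\phi(u)}{(1+u)^{q+1}} .
$$

For $u\le0$ the expectation has order $(1-u)^q$. Comparing term by term gives $f_2\asymp\ell f_1$.

If $t\le0$, then $f_1(t)\asymp\ell(t)\ge\sigma$, so $\psi(f_1)\asymp f_1^2\asymp\ell f_1$. If $t\ge0$, then $f_1(t)\lesssim\ell(t)$ and

$$
ce^{-Ct^2/\sigma^2}\le f_1(t)/\sigma\le Ce^{-ct^2/\sigma^2}.
$$

Thus $\log(e+\sigma/f_1(t))\asymp(1+t/\sigma)^2$, and again $\psi(f_1)\asymp\ell f_1$.

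Finally, $-(\log f_2)'=2f_1/f_2\asymp1/\ell$. Integrating this and using that $\ell$ decreases gives (14). ∎

The entries of $W$ are dependent and not Gaussian. The next lemma shows that their thresholded sums nevertheless have the Gaussian order in every row. For a node $i$, a group $b$ and a sign $\varepsilon$, let $J=V_b\setminus\{i\}$ and

$$
\hat f_q^{\,ib\varepsilon}(t)=\frac1p\sum_{j\in J}(\varepsilon W_{ij}-t)_+^q,\qquad f_q^{ib}(t)=\frac1p\sum_{j\in J}\mathbb E(\sigma_{ij}\xi-t)_+^q .
$$

**Lemma 4.** *Let $n\ge\log^3p$. With probability at least $1-2/p$, the event $\mathcal E$ holds and, for all $i,b,\varepsilon$ and all real $t$,*

$$
\hat f_1^{\,ib\varepsilon}(t)+x_0\asymp f_1^{ib}(t)+x_0,\qquad\hat f_2^{\,ib\varepsilon}(t)+y_0\asymp f_2^{ib}(t)+y_0 .
$$

*Proof.* We drop the superscripts. Lemma 3 applies to $f_q$ because $|J|\asymp p$.

**A Gaussian representation of one row.** Let $X_i$ be the $i$th column of $X$, and let $v$ be the $i$th column of $\Sigma_0$ divided by $\Sigma_{ii}$. Then $\|v\|_2\le\bar k/\underline k$. The matrix $Y=X-X_iv^\top$ is independent of $X_i$ and has independent $\mathcal N(0,\Sigma_0-\Sigma_{ii}vv^\top)$ rows. With an auxiliary independent standard normal $\xi'$, it follows that

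$$
\zeta:=\sigma\sqrt{\Sigma_{ii}}\Big(\frac{Y^\top X_i}{\|X_i\|_2}+\sqrt{\Sigma_{ii}}\,\xi'v\Big)\sim\mathcal N(0,\sigma^2\Sigma_{ii}\Sigma_0).
$$

Put $\vartheta=(\hat\Sigma_{ii}/\Sigma_{ii})^{1/2}$. The $i$th column of $W$ equals

$$
W_{ii}v+Y^\top X_i/n=\vartheta\zeta+u,\qquad u:=(W_{ii}-\sigma\vartheta\Sigma_{ii}\xi')v .
$$

With probability at least $1-p^{-3}$, we have $|\xi'|\lesssim\sqrt{\log p}$ and $\|\zeta\|_{\max}\lesssim\sigma\sqrt{\log p}$. On $\mathcal E$ we also have $|\vartheta-1|\lesssim\sigma\sqrt{\log p}$. Therefore

$$
\|u\|_2\lesssim\sqrt{py_0},\qquad\|(\vartheta-1)\zeta\|_{\max}\le\omega:=C\sigma^2\log p\lesssim\sigma/\sqrt{\log p},
$$

where the last step uses $n\ge\log^3p$. Writing $\varphi(t)^2=\sum_{j\in J}(\varepsilon\zeta_j-t)_+^2$ with $\varphi\ge0$, we obtain

$$
\varphi(t+\omega)-\|u\|_2\le\sqrt{p\hat f_2(t)}\le\varphi(t-\omega)+\|u\|_2. \tag{15}
$$

**Sums of squares.** An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$, and it deviates from its mean by more than $y$ with probability at most $2e^{-y^2/(2L^2)}$ [11, Theorems 3.20 and 5.6]. This applies to $\varphi(t)$ with $L=\bar k\sigma$. Since $\mathbb E\varphi(t)^2=pf_2(t)$, for each $t$ we have

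$$
\big|\varphi(t)-\sqrt{pf_2(t)}\big|\lesssim\sqrt{py_0} \tag{16}
$$

with probability at least $1-p^{-5}$. Both $\varphi$ and $\sqrt{pf_2}$ are $\sqrt p$-Lipschitz in $t$. A grid of mesh $\sigma/\sqrt p$, with $O(\sqrt{p\log p})$ points, thus extends (16) to all $|t|\le\mu_1+\omega$. A union bound over the grid and over $i,b,\varepsilon$ gives the stated probability.

On this interval $\ell(t)\gtrsim\omega$. So (14) gives $f_2(t\pm\omega)\asymp f_2(t)$ for $|t|\le\mu_1$. With (15) and (16), this proves the claim for $q=2$ and $|t|\le\mu_1$. For $t\ge\mu_1$, we have $\hat f_2(t)=0$ on $\mathcal E$, and $f_2(t)\le y_0$ by (12). For $t\le-\mu_1$, both functions have order $t^2$.

**Sums of first powers.** The function $\hat f_2$ is convex with derivative $-2\hat f_1$. Hence, with $\ell=\ell(t)$ and $K>0$,

$$
\frac{\hat f_2(t)-\hat f_2(t+K\ell)}{2K\ell}\le\hat f_1(t)\le\frac{\hat f_2(t-\ell)}{2\ell}.
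$$

By the case $q=2$ and (14), the left numerator is at least $(c-Ce^{-cK})f_2(t)-Cy_0$. The right numerator is at most $C(f_2(t)+y_0)$.

Fix large constants $K$ and $K_0$, and define $t_0$ by $f_2(t_0)=K_0y_0$. For $t\le t_0$ we obtain $\hat f_1(t)\asymp f_2(t)/\ell\asymp f_1(t)$. For $t\ge t_0$, monotonicity bounds both $\hat f_1(t)$ and $f_1(t)$ by $Cf_1(t_0)$. Finally, $\psi(f_1(t_0))\asymp y_0\asymp\psi(x_0)$, so $f_1(t_0)\asymp x_0$. ∎

### C.3 Solving the Denoising Problem

We work on the event of Lemma 4, which does not depend on $\mu_2$.

**Form of the solution.** Let $\nu_{ab}$ and $\gamma_{ab}$ be the values of $\mu_2\nabla H(\Theta_0+\tilde\Delta)$ and $\mu_2G$ on $\mathcal B_{ab}$. The optimality conditions say that $\tilde\Delta$ has zero diagonal and that $\kappa\tilde\Delta_{ij}$ is the soft thresholding of $-W_{ij}-\nu_{ab}$ at level $\mu_1$. As $|W_{ij}|<\mu_1$, only one side of the threshold can be crossed in each block:

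$$
\kappa\tilde\Delta_{ij}=-\varepsilon_{ab}(\varepsilon_{ab}W_{ij}-t_{ab})_+,\qquad t_{ab}=\mu_1-|\nu_{ab}|,\qquad(i,j)\in\mathcal B_{ab}. \tag{17}
$$

Here $\varepsilon_{ab}$ is the sign of $\nu_{ab}$, taken to be $1$ if $\nu_{ab}=0$.

Let $\delta_{ab}=m_{ab}(\tilde\Delta)$ and $\delta=\max_{a,b}|\delta_{ab}|$. By (17), if $\delta_{ab}\neq0$ then $\nu_{ab}$ is nonzero and has the opposite sign. Put $F_q^{ab}=p^{-1}\sum_{i\in V_a}f_q^{ib}$. Summing Lemma 4 over rows and applying (13) to $F_q^{ab}$ gives

$$
|\delta_{ab}|+x_0\asymp F_1^{ab}(t_{ab})+x_0, \tag{18}
$$

$$
\frac{\|\tilde\Delta\|_F^2}{p^2}+y_0\asymp\sum_{a,b}F_2^{ab}(t_{ab})+y_0\asymp\psi(\delta+x_0). \tag{19}
$$

We next show that $\delta+x_0\asymp x_*+x_0$. With $\lambda=\mu_2/p^2$, the function in (7) is

$$
\mathcal F(x)=\sum_{a,b}F_1^{ab}(\mu_1-|\gamma_{ab}|+\lambda x).
$$

Since $\nabla H$ is linear and $H(\tilde\Delta)\le4\delta^2$, Lemma 1(b) gives

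$$
|\nu_{ab}-\gamma_{ab}|\le C_1\lambda\delta . \tag{20}
$$

**Lower bound on $\delta$.** By (20), $t_{ab}\le\mu_1-|\gamma_{ab}|+C_1\lambda\delta$ in every block. Hence (18) yields $\mathcal F(C_1\delta)\lesssim\delta+x_0$. Either $x_*\le C_1\delta$, or $x_*=\mathcal F(x_*)\le\mathcal F(C_1\delta)$. In both cases $x_*\lesssim\delta+x_0$.

**Upper bound on $\delta$.** Assume $\delta>0$, which forces $\lambda>0$. By Lemma 1(b), $\sum_{a,b}N_{ab}\nu_{ab}=0$. The $\delta_{ab}$ therefore cannot be all positive or all negative, so their range is at least $\delta$. Lemma 1(a) then gives $H(\tilde\Delta)\gtrsim\delta^2$, and

$$
\sum_{a,b}N_{ab}\delta_{ab}(\nu_{ab}-\gamma_{ab})=2\mu_2H(\tilde\Delta)\gtrsim p^2\lambda\delta^2 .
$$

Thus some block satisfies $\delta_{ab}(\nu_{ab}-\gamma_{ab})\ge c_1\lambda\delta^2$. For this block, (20) gives $|\delta_{ab}|\ge(c_1/C_1)\delta$. Since $\delta_{ab}\nu_{ab}=-|\delta_{ab}||\nu_{ab}|$, we also get $|\gamma_{ab}|-|\nu_{ab}|\ge c_1\lambda\delta$, that is,

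$$
t_{ab}\ge\mu_1-|\gamma_{ab}|+c_1\lambda\delta .
$$

Now (18) yields $\delta\lesssim\mathcal F(c_1\delta)+x_0$. Either $c_1\delta\le x_*$, or $\mathcal F(c_1\delta)\le x_*$. In both cases $\delta\lesssim x_*+x_0$.

**Proof of part (a).** The last two steps and (19) show that

$$
\delta+x_0\asymp x_*+x_0,\qquad\|\tilde\Delta\|_F+r_n\asymp\rho(x_*). \tag{21}
$$

Part (a) follows from Lemma 2.

**Proof of part (b).** If $x_*\ge p^2\|G\|_{\max}$, then (7) and (12) give $x_*\le x_0$. By Lemma 1(b), it is thus always true that

$$
x_*\lesssim\sqrt{H_0}+x_0 . \tag{22}
$$

Under the variance condition, $f_1^{ib}=(p/p_a)F_1^{ab}$ for every $i\in V_a$. The spectral norm of a symmetric matrix is at most its largest absolute row sum. By (17), Lemma 4, (18), (21) and (22),

$$
\|\tilde\Delta\|_2\lesssim p\max_{a,b}\big(F_1^{ab}(t_{ab})+x_0\big)\lesssim p(x_*+x_0)\lesssim p\sqrt{H_0}+\sqrt{\frac{\log^3p}{n}} .
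$$

This is at most $\eta$ once the constants $c$ and $C$ in the theorem are chosen suitably. Part (b) follows from (10) and (21). ∎

## D Proof of Corollary 1

**Small weights.** If $\mu_2\le\mu_c/2$, then (7) and (12) give $x_*\le x_0$, so $\rho(x_*)\asymp r_n$. Put $x_1=r_n^2/(p^2\mu_1)\asymp(p+s)\mu_1/p^2$. By (6),

$$
\big|\sqrt{H(\Theta^*)}-\sqrt{H_0}\big|\le\sqrt{H(\Delta)}\le2\max_{a,b}|m_{ab}(\Delta)|\lesssim\frac{\|\Delta_{\bar{\mathcal D}}\|_1}{p^2}\lesssim x_1. \tag{23}
$$

This proves (i).

**Large weights.** Let $\mu_2\ge2\mu_c$ and $\gamma=\mu_2\|G\|_{\max}$. Then $\gamma\ge2\mu_1$ and $\gamma\asymp\lambda\sqrt{H_0}$. In (7), keep only a block on which $|G_{ij}|$ is maximal. Jensen's inequality gives $x_*\ge c(\gamma/2-\lambda x_*)$, so

$$
x_*\gtrsim\frac{\gamma}{1+\lambda}\asymp h.
$$

Conversely, (7) gives $x_*\le\gamma+\bar k\sigma\lesssim\lambda\sqrt{H_0}$. Together with (22), this yields $x_*\lesssim h+x_0$. Hence $\rho(x_*)\asymp\rho(h)$, which is (ii).

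**Weights that halve the bias.** By (22), $\rho(x_*)\lesssim\rho(\sqrt{H_0})$. The case $\|\tilde\Delta\|_2>\eta$ cannot occur under the conditions of Theorem 2(b). When it does occur, (21) gives $\rho(x_*)\gtrsim1$, so both truncated rates have order one and the claim for part (a) holds.

Assume therefore that $\|\tilde\Delta\|_2\le\eta$, and put $y=x_*+x_0+x_1$. Since $s\le p^2$, we have $x_1\lesssim\mu_1$ and thus $p^2\psi(x_1)\lesssim r_n^2$. So $\rho(y)\asymp\rho(x_*)$, and it suffices to prove $\sqrt{H_0}\lesssim y$.

The hypothesis $H(\Theta^*)\le H_0/2$ implies $\sqrt{H(\Delta)}\ge\sqrt{H_0}/4$. If $\mu_2\le\mu_c/2$, the claim follows from (23). Otherwise $\mu_2\gtrsim p^2\mu_1/\sqrt{H_0}$ by (4), and (10) and (21) give

$$
H(\Delta-\tilde\Delta)\lesssim\frac{p^2(y^2+\mu_1y)}{\mu_2+p^2}\lesssim y^2+y\sqrt{H_0}.
$$

Also $H(\tilde\Delta)\le4\delta^2\lesssim y^2$. Hence $H_0\lesssim y^2+y\sqrt{H_0}$, which implies $\sqrt{H_0}\lesssim y$. ∎

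## E Limitations and Future Work

Theorem 2 identifies the error only up to the additive term $r_n$. Its constants depend on $g$, whereas those of Theorem 1 do not. When $\rho(x_*)$ exceeds a constant, our matching bounds need the conditions of part (b). Without them we have the upper bound (5) and the truncated lower bound of part (a), and the exact order remains open. Finally, we keep $\mu_1$ at its standard scale and do not treat the node-wise metric of [1].
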